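\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,mathtools,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newdefinition{definition}{Definition}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sk}{\mathcal{S}_k}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Approximating the Shapley value of incomplete convex games:
quasi-polynomially many values are necessary and sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an incomplete cooperative game, only some coalitions have a known value.
We ask how many values must be known before all convex extensions have
nearly the same Shapley value. The error is the sum of the players' absolute
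errors, divided by the surplus of the grand coalition. For every
sufficiently small fixed error, the answer is quasi-polynomial in the
number $n$ of players.

In the first part, we construct a family of $n^{O(\log^2 n\log\log n)}$
coalitions that achieves any given fixed error for all convex games at once.
The resulting estimate is linear in the known values and lies in the core of
every convex extension.

The second part shows that polynomially many values are not enough. For every
family of $n^{o(\log n/\log\log n)}$ coalitions, there are two convex games
that agree on it and whose Shapley values give almost the whole surplus to
disjoint groups of players. Even if the family may depend on the game, a
sufficiently small fixed error requires $n^{\Omega(\log n/\log\log n)}$
values for a certain symmetric positive game. The same bounds hold for
deterministic algorithms that query the values. The exact power of $\log n$
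remains open.
\end{abstract}

\end{frontmatter}

\section{Introduction and motivation}

A cooperative game assigns a value to each of exponentially many coalitions,
and it is rarely possible to measure or store them all.
Willson~\cite{Willson1993} therefore proposed to study games in which only
some values are known. Masuya and Inuiguchi~\cite{Masuya2016} analysed the
superadditive extensions of such \emph{incomplete games}.
\v{C}ern\'y, Bok, Hartman and Hlad\'ik~\cite{CBHH} studied positive and
convex extensions. They described the convex extensions under minimal
information, as well as the symmetric convex extensions, and left the general
case open. Later work bounded solution concepts for particular families of
known coalitions~\cite{Cerny2022,CernyGrabisch} and asked which values should
be revealed to reduce the uncertainty about the Shapley
value~\cite{Uradnik2024}.

The Shapley value has also been studied algorithmically. Liben-Nowell, Sharp,
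Wexler and Woods~\cite{LSWW} gave a fully polynomial randomised approximation
scheme for monotone convex games, with a relative error for each player, and
showed that no deterministic algorithm matches it. Balkanski, Syed and
Vassilvitskii~\cite{BSV} considered the values of random coalitions. Uribarri
and Matakos~\cite{UM} studied exact computation and deterministic rules in
terms of the order of interactions in the game.

\subsection{Motivation}

One of the motivations given in~\cite{CBHH} is to find out what survives when
a part of a game is discarded on purpose. We make this question quantitative:
\emph{how many values of a convex game must be kept so that its Shapley value
is determined up to a small error?}

Random sampling does not answer the question. A sample gives a good estimate
for any one game with high probability, but it does not exclude other convex
games that fit the same data. A player who disputes an allocation can point
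to any of those games.

For \emph{positive} extensions, the answer follows from a result of Broder et
al.~\cite{Broder2000}. There are $O(n^2/\varepsilon^2)$ orders of the players
in which every member of every coalition $T$ is the last of $T$ with frequency
$(1\pm\varepsilon)/|T|$. The average marginal vector of these orders
approximates the Shapley value of each unanimity game, and hence of each
positive game. Thus polynomially many values suffice. Convex games have no
such small set of generators, and we are not aware of an earlier
subexponential bound for them. We show that the answer for convex extensions
is neither polynomial nor exponential.

\subsection{Main results and structure of the paper}

An error $\varepsilon$ always means an $\ell_1$-distance of at most
$\varepsilon\Delta$, where $\Delta=v(N)-\sum_{i}v(i)$ is the surplus.
Equivalently, the total payoff of every coalition is correct up to
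$\varepsilon\Delta/2$.

\begin{itemize}
\item Section~\ref{sec:prelim} contains the definitions and the classical
facts that we use.
\item In Section~\ref{sec:upper}, we construct, for $0<\varepsilon\le1$, one
family $\K$ with
\[
\ln|\K|=O\big(\varepsilon^{-4}\ln^3 n\cdot\ln(2\varepsilon^{-1}\ln n)\big)
\]
whose values determine the Shapley value of every convex game up to error
$\varepsilon$ (Theorem~\ref{thm:upper}). For fixed $\varepsilon$, this holds
although the lower and the upper game may be far apart on almost all
coalitions.
\item Section~\ref{sec:lower} is devoted to lower bounds. If
$\ln|\K|=o(\ln^2n/\ln\ln n)$, the worst-case error is $2-o(1)$, which is
asymptotically no better than under minimal information
(Theorem~\ref{thm:nothing}). For large $n$ and $n^{-1/5}\le\varepsilon\le c$,
where $c>0$ is a constant, there is a symmetric positive game for which every
family with error $\varepsilon$ over the convex extensions satisfies
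\[
\ln|\K|=\Omega\big(\varepsilon^{-2}\ln^2 n\,/\ln(\varepsilon^{-1}\ln n)\big)
\]
(Theorem~\ref{thm:lower}).
\item Section~\ref{sec:conclusion} relates the results to interval games and
states the remaining gap.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Classical cooperative games}

Throughout, $N=\{1,\dots,n\}$ with $n\ge3$. We write $i$ for $\{i\}$, $s$ for
$|S|$, $\one_S$ for the indicator vector of $S$, and $x(S)$ for
$\sum_{i\in S}x_i$. For a set function $f$ and distinct $i,j\notin S$, put
\[
\partial_if(S)\coloneqq f(S\cup i)-f(S),\qquad
\partial_{ij}f(S)\coloneqq\partial_if(S\cup j)-\partial_if(S).
\]

\begin{definition}
A \emph{cooperative game} is a function $v\colon2^N\to\R$ with
$v(\emptyset)=0$. It is \emph{convex} if all differences $\partial_{ij}v(S)$
are non-negative, and \emph{submodular} if they are all non-positive. It is
\emph{positive} if $v(S)=\sum_{\emptyset\ne T\subseteq S}d_v(T)$ with
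non-negative \emph{dividends} $d_v(T)$, and \emph{symmetric} if $v(S)$ depends
only on $s$. Its \emph{surplus} is $\Delta(v)\coloneqq v(N)-\sum_{i\in N}v(i)$.
\end{definition}

Positive games are convex. In a convex game, $\partial_iv(S)$ is
non-decreasing in $S$.

\begin{definition}
For an order $\pi$ of the players, the \emph{marginal vector} $m^\pi(v)$ has
coordinates $\partial_iv(P_i)$, where $P_i$ is the set of predecessors of $i$
in $\pi$. The \emph{Shapley value} $\phi(v)$ is the average of all $n!$
marginal vectors.
\end{definition}

The \emph{core} of $v$ consists of all $x\in\R^n$ with $x(N)=v(N)$ and
$x(S)\ge v(S)$ for every $S$. For $y\in\R^n$, let $\pi(y)$ order the players
by increasing $y_i$, with ties broken by index. We think of $y_i$ as the
arrival time of player $i$.

\begin{theorem}\cite{Edmonds1970,Shapley1971}\label{thm:greedy}
The core of a convex game $v$ is the convex hull of its marginal vectors. For
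every $y\in\R^n$, the function $x\mapsto\langle x,y\rangle$ attains its
maximum over the core at $m^{\pi(y)}(v)$.
\end{theorem}

The \emph{dual} of a game $f$ is $f^*(S)\coloneqq f(N)-f(N\setminus S)$. The
game $f$ is submodular if and only if $f^*$ is convex. By reversing the
orders, we see that $\phi(f^*)=\phi(f)$.

\subsection{Incomplete cooperative games}

Every family $\K\subseteq2^N$ of known coalitions is assumed to contain the
\emph{minimal information}
$\K_0\coloneqq\{\emptyset,N\}\cup\{\{i\}\mid i\in N\}$. The \emph{incomplete
game} $(N,\K,v)$ records the values of $v$ on $\K$. Its \emph{convex
extensions} are the convex games that agree with $v$ on $\K$. They all have
surplus $\Delta(v)$. Their pointwise minimum $\underline v$ and maximum
$\overline v$ are the \emph{lower} and the \emph{upper game}.

\begin{definition}
A family $\K$ is \emph{$\varepsilon$-sufficient} for a convex game $v$ if
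\[
\|\phi(w)-\phi(v)\|_1\le\varepsilon\Delta(v)
\]
for every convex extension $w$ of $(N,\K,v)$. It is \emph{universally
$\varepsilon$-sufficient} if it is $\varepsilon$-sufficient for every convex
game on $N$.
\end{definition}

For convex $w$, the numbers $\phi_i(w)-w(i)$ are non-negative and sum to
$\Delta(w)$. Hence $\K_0$ is universally $2$-sufficient.

\section{A universal family of known coalitions}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. For all $n\ge3$
and $0<\varepsilon\le1$, there is a probability distribution $p$ on orders of
$N$ such that $\psi(v)\coloneqq\sum_\pi p(\pi)m^\pi(v)$ satisfies
\begin{equation}\label{eq:main}
\|\psi(v)-\phi(v)\|_1\le\frac{\varepsilon}{2}\,\Delta(v)
\end{equation}
for every convex game $v$. The initial segments of the orders with $p(\pi)>0$,
together with $\K_0$, form a universally $\varepsilon$-sufficient family $\K$
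with
\[
\ln|\K|\le C\varepsilon^{-4}\ln^3n\cdot\ln(2\varepsilon^{-1}\ln n).
\]
\end{theorem}

The vector $\psi(v)$ depends only on the values on $\K$. By
Theorem~\ref{thm:greedy}, it lies in the core of every convex extension.

The Shapley value arises from independent Gaussian arrival times. We replace
them by weakly correlated ones from a space of polylogarithmic dimension.
Such Gaussian vectors were used for pseudorandom generators by Chattopadhyay,
Hatami, Lovett and Tal~\cite{CHLT}. Adamczyk, Ueltzen and
Vondr\'ak~\cite{AUV}, in their work on universal sets, use the fact that lower
covariances increase the expectation of a submodular function under Gaussian
rounding. Marginal vectors have no such monotonicity. We therefore apply the
comparison to the support function of the core and recover the Shapley value
as a derivative.

Subtracting the additive game $S\mapsto\sum_{i\in S}v(i)$ changes neither side
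of~\eqref{eq:main}. If $\Delta(v)=0$, all marginal vectors coincide. Thus,
until the end of the proof, $v$ is a convex game with $v(i)=0$ for all $i$ and
$v(N)=1$. Its marginal vectors are then probability vectors.

\subsection{The support function of the core}

Write $m(y)\coloneqq m^{\pi(y)}(v)$ and $H(y)\coloneqq\langle m(y),y\rangle$.
By Theorem~\ref{thm:greedy}, $H(y)=\max_\pi\langle m^\pi(v),y\rangle$.
Therefore, for all $y,z\in\R^n$ and $t\in\R$,
\begin{gather}
\langle m(y),z\rangle\le H(y+z)-H(y)\le\langle m(y+z),z\rangle,
\label{eq:subgrad}\\
|H(y+z)-H(y)|\le\|z\|_\infty,\qquad H(y+t\one_N)=H(y)+t.\label{eq:lip}
\end{gather}
Summation by parts gives
$H(y)=b+\int_b^\infty v^*(\{i\mid y_i\ge t\})\,dt$ for any $b\le\min_iy_i$.
Since $v^*$ is submodular, it follows that
\begin{equation}\label{eq:lattice}
H(y\vee z)+H(y\wedge z)\le H(y)+H(z),
\end{equation}
where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

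The next lemma is a standard form of Slepian's
inequality~\cite{Slepian1962,Muller2001}. Its short proof is recalled in the
appendix.

\begin{lemma}\label{lem:slepian}
Let $X,X'$ be centred Gaussian vectors in $\R^n$ with
$\E X_i^2=\E (X_i')^2$ and $\E X_iX_j\le\E X'_iX'_j$ for all $i,j$. Then
$\E H(a+X)\ge\E H(a+X')$ for every $a\in\R^n$.
\end{lemma}

Let $\xi$ be a standard Gaussian vector in $\R^n$, so that
$\phi(v)=\E m(\xi)$. Put $\ell\coloneqq\sqrt{2\ln(2n)}>1$. We have
$\E e^{\ell\|\xi\|_\infty}\le2ne^{\ell^2/2}=e^{\ell^2}$, and Jensen's
inequality gives
\begin{equation}\label{eq:max}
\E\|\xi\|_\infty\le\ell,\qquad
\E e^{t\|\xi\|_\infty}\le e^{t\ell}\quad\text{for }0\le t\le\ell.
\end{equation}

\begin{lemma}\label{lem:smooth}
For every $A\subseteq N$ and $0<t\le1/\ell$,
\[
\E H(\xi+t\one_A)-\E H(\xi)\le t\,\phi(v)(A)+2\ell t^2.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:subgrad}, the left-hand side is at most
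$t\sum_{i\in A}\E m_i(\xi+t\one_A)$. Fix $i\in A$. Every predecessor of $i$
under the arrival times $\xi+t\one_A$ is also a predecessor under
$\xi+t\one_i$. By convexity of $v$ and a shift of the Gaussian density,
\[
\E m_i(\xi+t\one_A)\le\E m_i(\xi+t\one_i)
=\E\big[m_i(\xi)e^{t\xi_i-t^2/2}\big]
\le\E\big[m_i(\xi)e^{t\|\xi\|_\infty}\big].
\]
As $m(\xi)$ is a probability vector, the sum of these terms over $i\in A$ is
at most $\phi(v)(A)+\E e^{t\|\xi\|_\infty}-1$. By~\eqref{eq:max} and
$t\ell\le1$, this is at most $\phi(v)(A)+2\ell t$.
\qed\end{proof}

\subsection{Arrival times of low dimension}

\begin{lemma}\label{lem:lowdim}
Let $0<\delta<1$ and $d\coloneqq\lceil4\delta^{-2}\ln n\rceil$. There is a
random vector $Y$ in $\R^n$, not depending on $v$ and taking at most
$(5d/\delta^2)^d$ values, such that
\[
|\E H(a+Y)-\E H(a+\xi)|\le2\delta\ell\qquad\text{for every }a\in\R^n.
\]
\end{lemma}
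\begin{proof}
We choose $u_1,\dots,u_n\in\{\pm d^{-1/2}\}^d$ one at a time so that
$|\langle u_i,u_j\rangle|\le\delta$ for $i\ne j$. This is possible because, by
Hoeffding's inequality, a random candidate conflicts with a given earlier
vector with probability at most $2e^{-d\delta^2/2}\le2/n^2$.

Let $G$ be a standard Gaussian vector in $\R^d$ and put
$X_i\coloneqq\langle u_i,G\rangle$. The variances of $X$ equal $1$ and its
covariances lie in $[-\delta,\delta]$. Let $\zeta$ be a standard Gaussian
variable independent of $G$ and $\xi$. We apply Lemma~\ref{lem:slepian} to the
two pairs
\[
\big(X,\ \sqrt{1-\delta}\,\xi+\sqrt\delta\,\zeta\one_N\big)
\quad\text{and}\quad
\big(\sqrt{1+\delta}\,\xi,\ X+\sqrt\delta\,\zeta\one_N\big).
\]
By~\eqref{eq:lip}, the terms with $\zeta$ do not affect the expectations.
Hence
\[
\E H(a+\sqrt{1-\delta}\,\xi)\le\E H(a+X)\le\E H(a+\sqrt{1+\delta}\,\xi).
\]
Since $|\sqrt{1\pm\delta}-1|\le\delta$, it follows from~\eqref{eq:lip}
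and~\eqref{eq:max} that
\begin{equation}\label{eq:compare}
|\E H(a+X)-\E H(a+\xi)|\le\delta\ell.
\end{equation}

It remains to discretise. Put $\rho\coloneqq\delta/\sqrt d$ and
$J\coloneqq\lceil\rho^{-2}\rceil$. Obtain $G'$ by rounding each coordinate of
$G$ to the nearest of the points $j\rho$, where $j=-J,\dots,J$. Then $G'$
takes $(2J+1)^d\le(5d/\delta^2)^d$ values. As $|x|-M\le x^2/(4M)$ for $M>0$,
each coordinate moves by at most $\rho/2+1/(4J\rho)\le\rho$ in expectation.
For $Y_i\coloneqq\langle u_i,G'\rangle$, we obtain
\[
\E\|X-Y\|_\infty\le d^{-1/2}\,\E\|G-G'\|_1\le\delta\le\delta\ell.
\]
Together with~\eqref{eq:lip} and~\eqref{eq:compare}, this proves the lemma.
\qed\end{proof}

\begin{proof}{\textit{(of Theorem~\ref{thm:upper})}}
Put $t\coloneqq\varepsilon/(24\ell)$ and $\delta\coloneqq t^2$. Take $Y$ from
Lemma~\ref{lem:lowdim} and let $p$ be the distribution of $\pi(Y)$, so that
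$\psi(v)=\E m(Y)$. For every $A\subseteq N$, we apply~\eqref{eq:subgrad},
Lemma~\ref{lem:lowdim} and Lemma~\ref{lem:smooth} in turn:
\begin{align*}
t\,\psi(v)(A)&\le\E H(Y+t\one_A)-\E H(Y)\\
&\le\E H(\xi+t\one_A)-\E H(\xi)+4\ell t^2\\
&\le t\,\phi(v)(A)+6\ell t^2.
\end{align*}
Thus $\psi(v)(A)-\phi(v)(A)\le\varepsilon/4$. Both vectors sum to $1$, so
their $\ell_1$-distance is twice the maximum of this difference over $A$. This
proves~\eqref{eq:main}.

Every convex extension $w$ of $(N,\K,v)$ has $\psi(w)=\psi(v)$. Hence $\K$ is
universally $\varepsilon$-sufficient by the triangle inequality. Finally,
$|\K|\le n(5d/\delta^2)^d+n+2$, where $1/\delta=O(\varepsilon^{-2}\ln n)$ and
$d=O(\varepsilon^{-4}\ln^3n)$.
\qed\end{proof}

The shifted arrival times $Y+t\one_A$ occur only in the analysis. This is why
one family serves all $2^n$ coalitions $A$. The following example shows that
the family determines neither the game nor its core, even approximately.

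\begin{example}\label{ex:interval}
\emph{(The lower and the upper game stay far apart)}
Let $v(S)=(s/n)^2$ and let $\K$ be any family with $|\K|\le e^{n/10}$. By
Hoeffding's inequality, all but an $e^{-n/40}$ fraction of the coalitions $T$
satisfy $|S\triangle T|\ge n/4$ for every $S\in\K$. For such $T$, the function
$h(S)=\max\{0,1-4|S\triangle T|/n\}^2$ vanishes on $\K$, and
$|\partial_{ij}h|\le32/n^2$. Since $\partial_{ij}v=2/n^2$, both games
$v\pm h/16$ are convex extensions. Hence
$\overline v(T)-\underline v(T)\ge1/8$.
\end{example}

\section{Convex extensions with few known values}\label{sec:lower}

We now work with dual games. We need submodular functions that are small on a
prescribed family and large on typical coalitions of the same size. Balcan and
Harvey~\cite{BalcanHarvey} constructed such functions for families with an
expansion property. Here the family is arbitrary, and we may use only its size.

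\subsection{A nearly submodular description length}

The members of a small family have short descriptions, whereas typical
coalitions do not. Moreover, Kolmogorov complexity is submodular up to
logarithmic terms~\cite{HRSV}. The next lemma is a finite analogue of these
facts, in which the defect of submodularity depends neither on $n$ nor on the
family. The third operation in its proof is modelled on the conditionally
independent copies of Zhang and Yeung~\cite{ZhangYeung}.

Let $\Sk\coloneqq\{S\subseteq N\mid s\le k\}$.

\begin{lemma}\label{lem:kappa}
Let $2\le k\le n$ and $\emptyset\ne\F\subseteq\Sk$. Put
$\eta\coloneqq2\ln(4k)$. There is a function $\kappa\colon\Sk\to[0,\infty)$
such that
\begin{enumerate}[(a)]
\item for every $x$, at most $e^x$ coalitions satisfy $\kappa(S)\le x$,
\item $\kappa(S)\le\ln(4|\F|)$ for $S\in\F$,
\item $-\ln(4k)\le\partial_i\kappa(S)\le\ln(4n)$ whenever $s\le k-1$,
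\item $\partial_{ij}\kappa(S)\le\eta$ whenever $s\le k-2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a probability distribution $\mu$ on $\Sk$, extended by zero to larger
coalitions, define three measures on $\Sk$ by
\begin{gather*}
\mu^-(S)\coloneqq\frac1k\sum_{i\notin S}\mu(S\cup i),\qquad
\mu^+(S)\coloneqq\frac1n\sum_{i\in S}\mu(S\setminus i),\\
\mu^\times(S)\coloneqq\sum_{\substack{i,j\in S\\ i<j}}
\frac{\mu(S\setminus i)\,\mu(S\setminus j)}{k^2\,\mu^-(S\setminus\{i,j\})},
\end{gather*}
where $0/0\coloneqq0$. The first two have total mass at most $1$. Grouping the
terms of the third by $R=S\setminus\{i,j\}$, we see that its total mass is at
most
\[
\sum_R\frac{\big(\sum_{i\notin R}\mu(R\cup i)\big)^2}{k^2\mu^-(R)}
=\sum_R\mu^-(R)\le1.
\]
Each of its terms is bounded by the corresponding $\mu^-(R)$, so $\mu^\times$
depends continuously on $\mu$.

Let $\nu$ be the uniform distribution on $\F$. Consider the map
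\[
\mu\mapsto\tfrac14(\mu^-+\mu^++\mu^\times)+c(\mu)\,\nu,
\]
where $c(\mu)\ge1/4$ makes the total mass equal to $1$. It maps the simplex of
distributions continuously into itself. By Brouwer's theorem, it has a fixed
point $\mu$. This point satisfies $\mu\ge\nu/4$ and, for $s\le k-1$,
\begin{equation}\label{eq:updown}
\mu(S)\ge\frac{\mu^-(S)}4\ge\frac{\mu(S\cup i)}{4k},\qquad
\mu(S\cup i)\ge\frac{\mu(S)}{4n}.
\end{equation}
In particular, $\mu$ is positive on all of $\Sk$. For $s\le k-2$, we also have
\begin{equation}\label{eq:copy}
\mu(S\cup\{i,j\})\ge\frac{\mu(S\cup i)\mu(S\cup j)}{4k^2\mu^-(S)}
\ge\frac{\mu(S\cup i)\mu(S\cup j)}{16k^2\mu(S)}.
\end{equation}
Put $\kappa\coloneqq-\ln\mu$. Property (a) holds because $\mu$ has mass $1$,
and (b) because $\mu\ge\nu/4$. Properties (c) and (d) follow
from~\eqref{eq:updown} and~\eqref{eq:copy}.
\qed\end{proof}

A typical coalition of size $k$ has $\kappa$ of order $k\ln n$. The defect in
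(d) can be removed by adding a concave function of $s$ with range of order
$\eta k^2$. The correction is the smaller of the two quantities as long as
$k$ is below the order of $\ln n/\ln\ln n$. This explains the exponent in the
next two theorems.

\subsection{Families fixed in advance}

\begin{theorem}\label{thm:nothing}
For every $0<\varepsilon<1$, there is $c>0$ such that for all sufficiently
large $n$, no family $\K$ with
\[
\ln|\K|\le c\,\frac{\ln^2n}{\ln\ln n}
\]
is universally $(2-\varepsilon)$-sufficient.
\end{theorem}
\begin{proof}
Put $\beta\coloneqq\varepsilon/60$, $c\coloneqq\beta^3/2$,
$k\coloneqq\lfloor\beta\ln n/\ln\ln n\rfloor$ and $\eta\coloneqq2\ln(4k)$.
Further, let
\[
\tau\coloneqq\eta k^2/2,\qquad
\Lambda\coloneqq\ln(8|\K|)+k\ln(4k),\qquad
t\coloneqq\lceil5\tau/\ln n\rceil.
\]
Then $\tau=(\beta^2+o(1))\ln^2n/\ln\ln n$ and $t=(5\beta+o(1))k$. For large
$n$, we thus have $\Lambda\le\beta\tau$ and $t\le6\beta k\le k$.

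Split $N$ into parts $A$ and $B$ of sizes $\lfloor n/2\rfloor$ and
$\lceil n/2\rceil$. Apply Lemma~\ref{lem:kappa} to
\[
\F\coloneqq\{A\setminus S,\ B\setminus S\mid S\in\K,\ n-s\le k\},
\]
and put $\lambda(S)\coloneqq\kappa(S)+s\ln(4k)$. The function $\lambda$ is
non-decreasing, satisfies (a) and (d), and is at most $\Lambda$ on $\F$. Note
that $\emptyset\in\F$.

\emph{The two games.} The function $b(s)\coloneqq\eta(ks-s^2/2)$ increases on
$[0,k]$ from $0$ to $\tau$, and its second difference is $-\eta$. For
$S\in\Sk$, let
\[
g_A(S)\coloneqq\lambda(S\cap A)+\min\{\lambda(S\cap B),\Lambda\}
-2\lambda(\emptyset)+b(s).
\]
Define $f_A(S)\coloneqq\min\{g_A(S),\tau\}$ for $s\le k$ and
$f_A(S)\coloneqq\tau$ otherwise. Define $g_B$ and $f_B$ by exchanging $A$ and
$B$.

A truncation $x\mapsto\min\{x,L\}$ is concave, non-decreasing and
$1$-Lipschitz. When applied to a non-decreasing set function, it therefore
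preserves any non-negative upper bound on the differences $\partial_{ij}$. At
most one of the first two terms of $g_A$ depends on both $i$ and $j$. Hence
$\partial_{ij}g_A\le\eta-\eta=0$, and so $\partial_{ij}f_A(S)\le0$ for
$s\le k-2$. As $g_A(S)\ge b(s)$, we have $f_A(S)=\tau$ whenever $s\ge k$. Thus
$\partial_{ij}f_A(S)=f_A(S)-\tau\le0$ for $s\ge k-1$.

Consequently, $f_A$ and $f_B$ are non-decreasing submodular games. They agree
on the complements of the members of $\K$, since the truncation at $\Lambda$
has no effect on $\F$. Their duals are convex, agree on $\K$ and have surplus
$\tau$.

\emph{Their Shapley values.} Let $S_t$ consist of the first $t$ players of a
uniformly random order. Since $t\to\infty$, the size $a$ of $S_t\cap A$ is at
least $t/3$ with probability $1-o(1)$. Given such $a$, the set $S_t\cap A$ is
uniformly distributed over
\[
\binom{|A|}{a}\ge\Big(\frac{|A|}{a}\Big)^a\ge n^{3a/4}\ge e^{5\tau/4}
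\]
coalitions. By (a), at most $e^{(1+\beta)\tau}$ of them have
$\lambda\le\tau+\Lambda$. With probability $1-o(1)$, we therefore have
$g_A(S_t)\ge\lambda(S_t\cap A)-\lambda(\emptyset)\ge\tau$.

In this event, the players outside $S_t$ contribute nothing to $f_A$. The
players of $B\cap S_t$ do not change the first term of $g_A$, so together they
contribute at most
\[
\Lambda+b(t)\le\beta\tau+\eta kt\le13\beta\tau.
\]
In any event, the players of $B$ contribute at most $\tau$. Hence
$\phi(f_A)(B)\le14\beta\tau$ for large $n$, and in the same way
$\phi(f_B)(A)\le14\beta\tau$. Both vectors sum to $\tau$, so
\[
\|\phi(f_A^*)-\phi(f_B^*)\|_1\ge2(1-28\beta)\tau>(2-\varepsilon)\tau.
\]
\qed\end{proof}

\subsection{Families chosen for a given game}

One might hope to do better by inspecting the whole game before deciding which
values to keep. Polynomially many values still do not suffice, even when the
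data come from a symmetric positive game.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all
sufficiently large $n$ and all $\varepsilon$ with
$n^{-1/5}\le\varepsilon\le c$, there is a symmetric positive game $v$ such
that every family $\K$ that is $\varepsilon$-sufficient for $v$ satisfies
\[
\ln|\K|\ge\frac{c\,\ln^2n}{\varepsilon^2\ln(\varepsilon^{-1}\ln n)}.
\]
\end{theorem}
\begin{proof}
Let $\gamma\in[n^{-1/5},1]$ be a parameter, which we choose at the end. All
implicit constants are absolute, and all $o(1)$ terms are uniform in $\gamma$.
Put
\[
k\coloneqq\Big\lceil\frac{\ln n}{\gamma^2\ln(\gamma^{-1}\ln n)}\Big\rceil,
\quad r\coloneqq\gamma k,\quad
\Lambda\coloneqq\frac{k\ln n}{32},\quad\eta\coloneqq2\ln(4k).
\]
For large $n$, we have $\max\{\gamma^{-2},\ln n/\ln\ln n\}\le k\le\sqrt n$ and
$\eta k=O(\gamma^{-2}\ln n)$. Consequently,
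\begin{equation}\label{eq:param}
\sqrt k\le r\le k,\qquad\eta/\Lambda=O(r^{-2}).
\end{equation}

\emph{The game.} Let $q\coloneqq1-1/k$, $f(S)\coloneqq1-q^s$ and
$v\coloneqq f^*$. The game $v(S)=q^{n-s}-q^n$ is symmetric, its dividends
$q^n(q^{-1}-1)^{|T|}$ are positive, and $0<\Delta(v)\le1$. Moreover,
$\partial_{ij}f(S)=-q^s/k^2$, which is at most $-1/(4k^2)$ for $s\le k$.

Suppose that $\ln(4|\K|)\le\Lambda$. We construct a convex extension of
$(N,\K,v)$ with a different Shapley value.

\emph{The perturbation.} Take $\kappa$ from Lemma~\ref{lem:kappa} for
$\F\coloneqq\{N\setminus S\mid S\in\K\}\cap\Sk$. Fix a smooth non-decreasing
function $\theta\colon\R\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $1$
on $[1,\infty)$, and has $\theta'\ge1$ on $[1/4,3/4]$. Fix
$\chi\in\{\pm1\}^n$ with $|\chi(N)|\le1$. Define
\[
U(s,x)\coloneqq\theta\Big(\frac{8s}k-2\Big)\,\theta\Big(6-\frac{8s}k\Big)\,
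\theta\Big(\frac12+\frac x{16r}\Big).
\]
The product of the first two factors vanishes unless $k/4<s<3k/4$, and it
equals $1$ for $3k/8\le s\le5k/8$. For $S\in\Sk$, let
\[
P(S)\coloneqq U(s,\chi(S)),\quad
Q(S)\coloneqq\theta\Big(\frac{\kappa(S)}\Lambda-1\Big),\quad
h(S)\coloneqq P(S)Q(S).
\]
Put $h(S)\coloneqq0$ for $s>k$. By (b), $h$ vanishes on the complement of
every member of $\K$, including $\emptyset$ and $N$.

\emph{Convexity.} The first and second partial derivatives of $U$ are
$O(r^{-1})$ and $O(r^{-2})$, respectively. Hence $|\partial_iP|=O(r^{-1})$ and
$|\partial_{ij}P|=O(r^{-2})$. By (c), the numbers
$z_i\coloneqq\partial_i\kappa(S)/\Lambda$ are $O(k^{-1})$ in absolute value,
so $|\partial_iQ|=O(k^{-1})$.

Let $s\le k-2$ and write $z\coloneqq\kappa(S)/\Lambda-1$. By (d), the
monotonicity of $\theta$ and~\eqref{eq:param},
\begin{align*}
\partial_{ij}Q(S)
&\le\theta(z+z_i+z_j+\eta/\Lambda)-\theta(z+z_i)-\theta(z+z_j)+\theta(z)\\
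&\le\|\theta'\|_\infty\,\eta/\Lambda+\|\theta''\|_\infty|z_iz_j|=O(r^{-2}).
\end{align*}
We now use the identity
\begin{align*}
\partial_{ij}h(S)={}&P(S\cup\{i,j\})\,\partial_{ij}Q(S)
+Q(S)\,\partial_{ij}P(S)\\
&+\partial_jP(S\cup i)\,\partial_iQ(S)+\partial_iP(S\cup j)\,\partial_jQ(S).
\end{align*}
As $0\le P,Q\le1$, it gives $\partial_{ij}h(S)\le C_1r^{-2}$ with an absolute
constant $C_1\ge1$. For $s\ge k-1$, we have $\partial_{ij}h(S)=0$.

Put $\alpha\coloneqq\gamma^2/(4C_1)$, so that $\alpha C_1r^{-2}=1/(4k^2)$.
Then $f+\alpha h$ is submodular. Its dual $w$ is a convex extension of
$(N,\K,v)$, and $\phi(w)-\phi(v)=\alpha\phi(h)$.

\emph{The Shapley value.} In a uniformly random order, let $S_s$ consist of
the first $s$ players, and let $\sigma_s$ be the sign $\chi_i$ of the next
player $i$. Then
\begin{equation}\label{eq:signed}
\|\phi(h)\|_1\ge\langle\chi,\phi(h)\rangle
=\sum_{s=0}^{k-1}\E\big[\sigma_s\big(h(S_{s+1})-h(S_s)\big)\big].
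\end{equation}
For $k/4<s\le k$, there are at least $(n/s)^s\ge n^{k/8}$ coalitions of size
$s$. By (a), at most $e^{2\Lambda}=n^{k/16}$ of them have $Q\ne1$. Replacing
$h$ by $P$ therefore changes the sum in~\eqref{eq:signed} by at most
$2kn^{-k/16}=o(1)$.

Given $S_s$, each value of $\sigma_s$ has probability $1/2+O(k/n)$. With
$x\coloneqq\chi(S_s)$, the conditional expectation of
$\sigma_s(P(S_{s+1})-P(S_s))$ is thus
\begin{equation}\label{eq:step}
\frac{U(s+1,x+1)-U(s+1,x-1)}2+O\Big(\frac k{nr}\Big).
\end{equation}
The error terms sum to $O(k^2/(nr))=o(1)$. The main term of~\eqref{eq:step} is
always non-negative. It is at least $1/(16r)$ if $3k/8\le s+1\le5k/8$ and
$|x|\le3r$.

For large $n$, the first of these conditions holds for at least $k/5$ values
of $s$. The variable $x$ is a sum of $s$ signs drawn without replacement, so
its variance is at most $s$ and $|\E x|\le1$. Hence $\E x^2\le k\le r^2$, and
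the second condition holds with probability at least $8/9$. We conclude that
\[
\|\phi(h)\|_1\ge\frac k5\cdot\frac89\cdot\frac1{16r}-o(1)\ge\frac1{100\gamma},
\]
and so $\|\phi(w)-\phi(v)\|_1\ge\gamma/(400C_1)$.

Finally, choose $\gamma\coloneqq500C_1\varepsilon$, which is admissible if
$c\le1/(500C_1)$. Then the distance exceeds
$\varepsilon\ge\varepsilon\Delta(v)$, and $\K$ is not
$\varepsilon$-sufficient. Every $\varepsilon$-sufficient family therefore has
$\ln(4|\K|)>(k\ln n)/32$. This gives the stated bound when $c$ is small
enough.
\qed\end{proof}

The two bounds carry over to algorithms that choose each query after seeing
the previous answers.

\begin{corollary}
Fix a sufficiently small $\varepsilon>0$. Let $M(n)$ be the least worst-case
number of values queried by a deterministic algorithm that, for every convex
game $v$ on $n$ players, returns a vector within $\ell_1$-distance
$\varepsilon\Delta(v)$ of $\phi(v)$. Then
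\[
n^{\Omega(\ln n/\ln\ln n)}\le M(n)\le n^{O(\ln^2n\,\ln\ln n)}.
\]
\end{corollary}
\begin{proof}
For the upper bound, return $\psi(v)$. For the lower bound, run the algorithm
on the game $v$ from Theorem~\ref{thm:lower} with parameter $2\varepsilon$.
Let $\K$ consist of its queries together with $\K_0$. The algorithm gives the
same output on every convex extension of $(N,\K,v)$, so $\K$ is
$2\varepsilon$-sufficient for $v$.
\qed\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a small fixed $\ell_1$-error, the Shapley value is determined by
polynomially many values if the extensions are assumed to be positive. If they
are only assumed to be convex, quasi-polynomially many values are necessary
and sufficient.

Our results also show the limits of two approximations of the set of convex
extensions proposed in~\cite{CBHH}. The symmetric extensions can understate
the uncertainty. They all have the same Shapley value, whereas the convex
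extensions in Theorem~\ref{thm:lower} do not. The interval game
$[\underline v,\overline v]$ can overstate it. For the family of
Theorem~\ref{thm:upper} with a fixed error, almost all intervals in
Example~\ref{ex:interval} have length at least $1/8$, although the Shapley
value is nearly determined.

The bounds do not match. Up to factors $\ln(2\varepsilon^{-1}\ln n)$, and in
the range of Theorem~\ref{thm:lower}, the optimal $\ln|\K|$ lies between
$\varepsilon^{-2}\ln^2n$ and $\varepsilon^{-4}\ln^3n$. We do not know the
exact exponents, nor whether they are the same for universal families and for
families chosen for a given game.

\appendix
\section{Omitted proofs}

\begin{proof}{\textit{(of Lemma~\ref{lem:slepian})}}
Let $F$ be the convolution of $H$ with a smooth probability density of compact
support. Since $H$ is Lipschitz, the first and second derivatives of $F$ are
bounded. The function $F$ inherits~\eqref{eq:lattice}, so its mixed partial
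derivatives $F_{ij}$, $i\ne j$, are non-positive.

Take $X$ and $X'$ independent, and put
$Z_t\coloneqq a+\sqrt{1-t}\,X+\sqrt t\,X'$. For $0<t<1$, Gaussian integration
by parts gives
\[
\frac{d}{dt}\,\E F(Z_t)
=\frac12\sum_{i,j}\big(\E X'_iX'_j-\E X_iX_j\big)\,\E F_{ij}(Z_t).
\]
The diagonal terms vanish and the others are non-positive. Thus
$\E F(a+X)\ge\E F(a+X')$. As the support of the density shrinks to the origin,
$F$ converges to $H$ uniformly, and the claim follows.
\qed\end{proof}

\end{document}
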